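# Strong Resilience of Dynamical Flow Networks with Cycles under Locally Responsive Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong resilience of a dynamical flow network is the least total loss of link capacity that can prevent it from delivering its inflow. For routers that see only their outgoing links and cannot hold traffic back, it is known on acyclic networks, where it equals the minimum node residual capacity. We study networks with arbitrary topology, one destination and unbounded link densities, at an equilibrium with positive flow on every link. The governing quantity is the minimum residual capacity $K$ of the links leaving a *set* of non-destination nodes. No locally responsive policy has strong resilience above $K$. On every network, suitably designed locally responsive policies approach at least $K/(1+30\ln m)$, where $m$ is the size of the largest strongly connected component. On two-way networks whose opposite links have comparable residual capacities, they attain a fraction of $K$ that is independent of the size and topology. Design is necessary: the standard logit policy can attain a vanishing fraction of $K$, and the best policy can be limited to about $K/2$. Finally, consider a two-way network with one origin, in which the two directions of each road have equal capacity before and after the perturbation. With a suitable equilibrium, locally responsive routing comes arbitrarily close to the strong resilience of centralized routing.

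## I. Introduction

How much damage can a network absorb when its traffic is steered by local decisions? Como, Savla, Acemoglu, Dahleh and Frazzoli [1], [2] posed this question for *dynamical flow networks*. Each link discharges at a rate set by its density, and each node splits its inflow according to the densities on its own outgoing links. On acyclic networks they obtained a complete answer. Every *locally responsive* policy has strong resilience equal to the minimum node residual capacity, and no distributed policy does better. This value can be arbitrarily smaller than the value available with global information.

Road and communication networks have cycles, and [2] leaves this case open. Its analysis follows a topological order and shows that a disturbance is never amplified as it moves downstream. With cycles, diverted traffic can return to the same link many times and consume the capacity that should have absorbed it. On the other hand, returning traffic carries information upstream. It is not evident which effect prevails, or which quantity should replace the node residual capacity.

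We show that the right quantity is the *minimum set residual capacity* $K$. It coincides with the minimum node residual capacity on acyclic networks, and it bounds the strong resilience of every locally responsive policy. Our main results construct policies that approach this bound. They lose at most a logarithmic factor on arbitrary networks. They lose at most a constant factor on two-way networks whose opposite links have comparable residual capacities. The policies are logit rules with a link-specific congestion index. They are designed from the nominal network, and they use no memory, no labels on the traffic and no knowledge of the perturbation.

The closest result for networks with cycles is that of Como, Lovisari and Savla [3]. They attain the min-cut bound by adding *flow control*: a link may throttle its outflow, as in back-pressure routing [6]. The surveys [4], [5] discuss the gap between routing alone and such richer architectures. We keep the architecture of [2], in which the outflow of a link cannot be controlled. We know of no earlier guarantee in this architecture that is comparable with cut capacities on networks with cycles. Cascading link failures are studied in a different model in [7], [8]. Local failover routing [9], [10] also exploits connectivity to the destination, but it concerns the reachability of individual packets, and its routers may use the incoming port.

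Our dynamical arguments build on the monotonicity and $\ell_1$-contraction properties developed in [1], [3], [4]. The logarithmic bound uses theorems of Edmonds [11] and Mader [12]. The constant bound uses a hierarchy of expanders. The idea of extracting an expander by maximizing a density goes back to Komlós and Szemerédi [13], and repeated contraction of well-connected subgraphs is used in [14].

In summary, we (i) identify the cut quantity that limits locally responsive routing on arbitrary topologies; (ii) attain it up to the factors above, and show that a factor of two can be unavoidable; and (iii) show that locality costs nothing on two-way networks with one origin and equal capacities in both directions, when perturbations preserve this equality.

Section II presents the model. Section III states the main results and an example. Section IV treats equilibrium selection and the comparison with centralized routing, and Section V concludes. Proofs are in Appendices A–E.

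We use the following notation. In a directed multigraph $(\mathcal V,\mathcal E)$, the tail of link $e$ is $\sigma(e)$. The sets of links leaving and entering a node set $U$ are $\mathcal E_U^+$ and $\mathcal E_U^-$, and we write $v$ for $\{v\}$. For a vector $g$ and an index set $\mathcal A$, put $g(\mathcal A)=\sum_{i\in\mathcal A}g_i$. For $g\in\mathbb R^{\mathcal E}$, put $\operatorname{div}g(U)=g(\mathcal E_U^+)-g(\mathcal E_U^-)$.

## II. Dynamical flow networks

We use the model of [2], without acyclicity and with inflows allowed at several nodes. A *flow network* $\mathcal N$ consists of a multigraph on $\mathcal V=\{0,\dots,n\}$ and a flow function $\mu_e$ for each link. Put $\mathcal V^\circ=\mathcal V\setminus\{n\}$.

**Assumption 1.** There are no self-loops. The destination $n$ has no outgoing links and can be reached from every node.

**Assumption 2.** Each $\mu_e:\mathbb R_+\to\mathbb R_+$ is continuously differentiable and strictly increasing, with $\mu_e(0)=0$ and finite capacity $c_e=\sup\mu_e$.

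Each $v\in\mathcal V^\circ$ receives a constant external inflow $u_v\ge0$. A *distributed routing policy* $\mathcal G$ assigns to $v$ a probability vector $G^v(\rho^v)$ on $\mathcal E_v^+$, which depends on the densities $\rho^v$ on those links. The densities evolve by

$$
\dot\rho_e=\lambda_vG^v_e(\rho^v)-f_e,\qquad f_e=\mu_e(\rho_e),\qquad \lambda_v=u_v+f(\mathcal E_v^-),\qquad v=\sigma(e). \tag{1}
$$

A solution is *fully transferring* if $f(\mathcal E_n^-)\to u(\mathcal V^\circ)$ as time grows.

**Definition 1 (Locally responsive policy [1]).** A continuously differentiable distributed policy is *locally responsive* if, at every $v\in\mathcal V^\circ$:

(a) $\partial G_j^v/\partial\rho_e\ge0$ for distinct $j,e\in\mathcal E_v^+$;

(b) if the densities on a nonempty proper subset of $\mathcal E_v^+$ diverge and the others converge, then the fractions sent to that subset vanish, and the other fractions converge to continuously differentiable functions of the finite limits.

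We assume throughout that the set of positive equilibrium flows

$$
\mathcal F^*=\{f:\ 0<f_e<c_e\ \ \forall e\in\mathcal E,\quad \operatorname{div}f(v)=u_v\ \ \forall v\in\mathcal V^\circ\}
$$

is nonempty. Every node is then reachable from a node with $u_v>0$. Indeed, the unreachable nodes would receive no flow and yet emit some. For $f^*\in\mathcal F^*$, write $\rho_e^*=\mu_e^{-1}(f_e^*)$ and $r_e=c_e-f_e^*$.

An *admissible perturbation* replaces each $\mu_e$ by a function $\tilde\mu_e\le\mu_e$ satisfying Assumption 2, with capacity $\tilde c_e$. Put $\delta_e=\sup(\mu_e-\tilde\mu_e)$. The *magnitude* of the perturbation is $\delta(\mathcal E)$.

**Definition 2 (Strong resilience).** Let $\mathcal G$ be locally responsive, with equilibrium flow $f^*\in\mathcal F^*$. Its *strong resilience* $\gamma_1(f^*,\mathcal G)$ is the infimum magnitude of the admissible perturbations under which some solution of (1) is not fully transferring. We denote by $\Gamma(\mathcal N,f^*)$ its supremum over all such policies.

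**Remark 1.** By Lemma 1 in Appendix A, $f^*$ attracts every solution of the unperturbed network. Definition 2 therefore agrees with the definition in [2].

**Example 1 (Logit policies).** Let $\eta>0$. Let each $h_e$ be continuously differentiable, strictly increasing and unbounded, with $h_e(\rho_e^*)=0$. Then

$$
G_e^v(\rho^v)=\frac{f_e^*\exp(-\eta h_e(\rho_e))}{\sum_{j\in\mathcal E_v^+}f_j^*\exp(-\eta h_j(\rho_j))} \tag{2}
$$

is locally responsive and has equilibrium flow $f^*$. The *standard* logit policy of [2, Example 1] has $h_e(\rho_e)=\rho_e-\rho_e^*$.

## III. Strong resilience of networks with cycles

In this section $\mathcal N$ satisfies Assumptions 1 and 2, and $f^*\in\mathcal F^*$. Define the *minimum set residual capacity*

$$
K=K(\mathcal N,f^*)=\min_{\emptyset\ne U\subseteq\mathcal V^\circ}r(\mathcal E_U^+). \tag{3}
$$

Restricting (3) to singletons gives the minimum node residual capacity $R$ of [2]. In an acyclic network, every $U$ has a node all of whose outgoing links leave $U$, so $K=R$.

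**Theorem 1 (Upper bound).** *Every locally responsive policy with equilibrium flow $f^*$ satisfies $\gamma_1(f^*,\mathcal G)\le K$.*

*Proof.* See Appendix A. ∎

On acyclic networks, all locally responsive policies attain this bound. The next example shows that with cycles a natural policy can be far from it, and that no policy need attain it.

**Example 2.** Let $L=2\ell+1$ and $\varepsilon=\ell^{-2}$, with $\ell$ large. Place nodes $1,\dots,L$ on a line. Each has a left link and a right link to its neighbors; the two outermost links go to the destination. These links share one flow function, with capacity $1+\varepsilon$, and have equilibrium flow $\varepsilon$. Each node also has a direct link to the destination, with capacity $2+\varepsilon$ and equilibrium flow $2$. The inflows are $2+\varepsilon$ at the two end nodes and $2$ elsewhere. Then $K=2+\varepsilon$, whereas

$$
\Gamma(\mathcal N,f^*)\le1+O(1/\ell),\qquad \gamma_1(f^*,\mathcal G)=O(1/\ell)\ \text{ for the standard logit policy}, \tag{4}
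$$

uniformly in $\eta$. The verification is in Appendix A. A node cannot tell from which side diverted traffic has come. A policy that treats both sides alike makes this traffic diffuse, and each further link requires a higher load to push it through.

We now state the main results. Let $m$ be the largest number of nodes in a strongly connected component.

**Theorem 2 (Arbitrary networks).** *On every network,*

$$
\frac{K}{1+30\ln m}\le\Gamma(\mathcal N,f^*)\le K .
$$

*Proof.* See Appendices B and C. ∎

For $m=1$ this gives the value $\Gamma=R$ found in [2].

Call a network *two-way* if the links not entering $n$ are partitioned into pairs $\{e,\bar e\}$ of opposite links. Each pair, and each link entering $n$, is a *road*. Let $\beta\in(0,1]$ be the minimum of $r_{\bar e}/r_e$ over paired links, with $\beta=1$ if there are none.

**Theorem 3 (Two-way networks).** *There is an absolute constant $\alpha>0$ such that, on every two-way network,*

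$$
\alpha\beta K\le\Gamma(\mathcal N,f^*)\le K .
$$

*Proof.* See Appendices B and D. ∎

We add three comments.

First, both lower bounds are obtained with policies of the form (2). For each magnitude below the bound, one policy handles every perturbation of that magnitude. Each perturbed network then has a globally attractive equilibrium.

Second, the perturbations in Theorem 3 are arbitrary and may affect a single direction of a road. If opposite links have equal capacities and no link is loaded beyond a fraction $1-\beta_0$ of its capacity, then $\beta\ge\beta_0$. In that case $K$ determines $\Gamma$ up to a factor that depends only on $\beta_0$. The proof gives $\alpha=10^{-9}$, which we have not optimized; the content of the theorem is that $\alpha$ does not depend on the network. Example 2 shows that $\alpha\le1/2$.

Third, the design works by prescribing the order in which each node opens its spare capacity. Some traffic is deliberately allowed to circulate. The circulation raises the load at the nodes it visits, which makes them open the links that come next in their order.

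## IV. Equilibrium selection and the price of locality

The function $K(\mathcal N,\cdot)$ is a minimum of affine functions. Maximizing it over the closure of $\mathcal F^*$ is a linear program whose constraints can be checked by minimum-cut computations. By Theorem 2, this selects an equilibrium whose strong resilience is within a logarithmic factor of the best possible.

For a natural class of perturbations, the answer is exact. Suppose that node $0$ is the only origin, with inflow $\lambda_0$. Let $C$ be the min-cut capacity between $0$ and $n$, and put

$$
K_0(f^*)=\min_{0\in U\subseteq\mathcal V^\circ}r(\mathcal E_U^+).
$$

Call a perturbation *balanced* if $\tilde c(\mathcal E_v^-)\le\tilde c(\mathcal E_v^+)$ for all $v\ne0,n$.

**Theorem 4 (Balanced perturbations).** *Let $0$ be the only origin, $f^*\in\mathcal F^*$ and $\varepsilon>0$. There is a policy (2) under which the network has a globally attractive equilibrium after every balanced admissible perturbation satisfying*

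$$
\delta(\mathcal E_U^+)<K_0(f^*)-\varepsilon\qquad\text{whenever }0\in U\subseteq\mathcal V^\circ .
$$

*Proof.* See Appendices B and E. ∎

On a two-way network, call a perturbation *symmetric* if $\tilde c_e=\tilde c_{\bar e}$ for all paired links. Its *road magnitude* is the sum, over roads, of the largest $\delta_e$ on the road.

**Corollary 1 (Locality at no cost).** *Consider a two-way network with one origin and $c_e=c_{\bar e}$ for all paired links. For every $\varepsilon>0$ there are $f^*\in\mathcal F^*$ and a policy (2) that is fully transferring under every symmetric perturbation of road magnitude less than $C-\lambda_0-\varepsilon$. No routing policy, whatever its information, withstands all symmetric perturbations of road magnitude less than $C-\lambda_0+\varepsilon$.*

*Proof.* See Appendix E. ∎

On acyclic networks the gap between local and centralized routing can be arbitrarily large [2]. In the setting of Corollary 1 it vanishes. Traffic turned back along the reverse links does the work that flow control does in [3].

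## V. Conclusion

The minimum set residual capacity determines the best strong resilience of locally responsive routing up to a logarithmic factor on all single-destination networks. On two-way networks with comparable residual capacities in the two directions, it does so up to a constant.

Three questions remain. We do not know whether the logarithm in Theorem 2 can be replaced by a constant; the largest gap we can exhibit is two. Theorem 1 uses local responsiveness, and we do not determine what other distributed policies can achieve in the presence of cycles. Finally, our guarantees are asymptotic and allow unbounded densities, so they do not cover spill-backs.

## Appendix A. Proof of Theorem 1 and verification of Example 2

For a locally responsive policy, the Jacobian of (1) has nonnegative off-diagonal entries and nonpositive column sums. Hence (1) preserves the entrywise order and does not increase $\ell_1$ distances, and its solution from $\rho=0$ is nondecreasing [4, Theorem 6].

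**Lemma 1 (Global attractivity).** *Under a locally responsive policy, an equilibrium $\rho^\circ$ with positive entries attracts every solution.*

*Proof.* By order preservation, it suffices to treat solutions that stay above $\rho^\circ$ or stay below it. Such a solution is bounded. Its total mass is monotone, with derivative $f^\circ(\mathcal E_n^-)-f(\mathcal E_n^-)$. By LaSalle's principle, every solution in its $\omega$-limit set has $\rho_e\equiv\rho_e^\circ$ on $\mathcal E_n^-$.

Suppose that $\rho_e\equiv\rho_e^\circ$ for some $e\in\mathcal E_v^+$. Then $\lambda_vG_e^v(\rho^v)\equiv f_e^\circ>0$. By (a), the two factors can deviate from their equilibrium values only in the same direction. Thus $\lambda_v\equiv\lambda_v^\circ$, and all links entering $v$ are at equilibrium. Following paths backward from $n$ covers every link. ∎

**Proof of Theorem 1.** Let $U$ attain (3). On $\mathcal E_U^+$ set $\tilde\mu_e=(1-\varepsilon)(f_e^*/c_e)\mu_e$, and leave the other links unchanged. The magnitude tends to $K$ as $\varepsilon\downarrow0$.

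Start from $\rho=0$, and denote limits by a bar. The links with tail outside $U$ form an unperturbed order-preserving subsystem, whose inputs from $\mathcal E_U^+$ stay below their nominal values. On these links, therefore, $\bar\rho_e\le\rho_e^*$ and $\bar f_e=\bar\lambda_vG_e^v(\bar\rho^v)$.

Let $v\in\mathcal V^\circ\setminus U$ have an incoming link with $\bar f_j<f_j^*$, so that $\bar\lambda_v<\lambda_v^*$. Then $\bar f_e<f_e^*$ for every $e\in\mathcal E_v^+$. Otherwise $\bar\rho_e=\rho_e^*$, and (a) gives the contradiction $\bar f_e\le\bar\lambda_vG_e^v(\rho^{*v})<f_e^*$.

Apply this along a path from $U$ to $n$, starting at its last exit from $U$. We obtain $\bar f(\mathcal E_n^-)<f^*(\mathcal E_n^-)$, so the solution is not fully transferring. ∎

**Verification of (4).** Suppose that $\gamma_1>\xi+\varepsilon$, where $0<\xi<2$. *Attack $k$* scales the direct link of node $k$ down to capacity $2-\xi$, and has magnitude $\xi+\varepsilon$. Start from $\rho=0$. The densities are nondecreasing, so the flows converge and satisfy $\operatorname{div}f(v)\le u_v$. Full transfer forces equality at every node.

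Let $a_i^k$ and $b_i^k$ be the limit flows on the right and left links of node $i$, with $a_0^k=b_{L+1}^k=\varepsilon$. Put $N_i^k=a_i^k-b_{i+1}^k$. Then

$$
|N_i^k|\le1+\varepsilon,\qquad N_i^k-N_{i-1}^k\ge-\varepsilon,\qquad N_k^k-N_{k-1}^k\ge\xi .
$$

The limit outflow vectors of an unperturbed node under two attacks are entrywise comparable. Indeed, by (b), either all of its limit densities are infinite or none is. In the first case its flows are at capacity. Otherwise, take two finite limits with inflows $\lambda\le\lambda'$, and let $J=\{e:\rho_e>\rho_e'\}$. By (a), the fraction routed to $J$ is no larger at $\rho$ than at $\rho'$. So $f(J)\le f'(J)$, and $J$ is empty.

Compare attacks $k$ and $k+2$ at node $k+1$. Either $a_{k+1}^k\le a_{k+1}^{k+2}$ or $b_{k+1}^k\ge b_{k+1}^{k+2}$. Hence $N_i^k-N_i^{k+2}\le1+\varepsilon$ for $i=k+1$ or for $i=k$. In both cases,

$$
N_{k+2}^{k+2}\ge N_{k+1}^{k+2}+\xi\ge N_k^k+\xi-1-2\varepsilon .
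$$

Iterating gives $\ell(\xi-1-2\varepsilon)\le2+2\varepsilon$, which proves the first bound.

For the standard logit policy, symmetry gives $a_i^k=b_i^k$ for $1\le i\le L$. Take $k=\ell+1$. Reflecting the line if necessary, $N_k^k\ge\xi/2$. Summing $a_i^k-a_{i+1}^k\ge\xi/2-\ell\varepsilon$ over $k\le i<L$ gives $\ell(\xi/2-\ell\varepsilon)\le1+\varepsilon$. This proves the second bound. ∎

## Appendix B. From schedules to routing policies

A *schedule* is a family of continuous nondecreasing functions $x_e:[0,T]\to[0,r_e]$ with $x_e(0)=0$. We extend them as constants to $[-\infty,0]$ and $[T,\infty]$. A node at *level* $t$ is meant to send $f_e^*+x_e(t)$ on each outgoing link $e$.

**Lemma 2 (Implementation).** *For every schedule and $\varepsilon>0$ there is a policy (2) such that each admissible perturbation has levels $p_v\in(-\infty,\infty]$, $v\in\mathcal V^\circ$, with the following properties. Put $W=\{v:p_v=\infty\}$.*

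*(i) If $\{p>T\}\subseteq U\subseteq\{p\ge0\}$, then $\hat x_e=x_e(p_{\sigma(e)})$ satisfies $\operatorname{div}\hat x(U)\le\delta(\mathcal E_U^+)+\varepsilon$.*

*(ii) If $W=\emptyset$, the perturbed network has a globally attractive equilibrium, and so is fully transferring.*

*(iii) If $W\ne\emptyset$ and $u(W)=0$, then $\tilde c(\mathcal E_W^+)<\tilde c(\mathcal E_W^-)$.*

*Proof.* Put $\varepsilon'=\varepsilon/(2|\mathcal E|)$. Choose increasing $C^1$ diffeomorphisms $\varphi_e:\mathbb R\to(-1,c_e)$ with $\varphi_e(0)=f_e^*$ and $|\varphi_e-f_e^*-x_e|\le\varepsilon'$ on $[0,T]$. Choose $\zeta>0$ such that $\varphi_e(t-\zeta)\ge\varphi_e(t)-\varepsilon'$ on $[0,T]$ for all $e$. Then choose $\eta$ such that $f_e^*\exp(\eta\zeta)\ge c_e$ for all $e$. Use (2) with $h_e=\varphi_e^{-1}\circ\mu_e$.

Fix a perturbation. For real $t$, the equation

$$
\tilde\mu_e(\rho)=f_e^*\exp\big(\eta(t-h_e(\rho))\big) \tag{5}
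$$

has a unique solution $\rho>0$. Let $\psi_e(t)$ be the common value of its two sides. The function $\psi_e$ is continuous and strictly increasing, from $\psi_e(-\infty)=0$ to $\psi_e(\infty)=\tilde c_e$.

Let $t\in[0,T]$. If $h_e(\rho)\ge t$, then $\psi_e(t)\le f_e^*\le\varphi_e(t)$. Otherwise $\psi_e(t)\le\mu_e(\rho)<\varphi_e(t)$. Also, $\psi_e(t)<c_e$ forces $h_e(\rho)\ge t-\zeta$, so $\psi_e(t)\ge\varphi_e(t-\zeta)-\delta_e$. By monotonicity,

$$
\begin{aligned}
\psi_e(t)&\le f_e^*+x_e(t)+\varepsilon' &&(t\le T),\\
\psi_e(t)&\ge f_e^*+x_e(t)-\delta_e-2\varepsilon' &&(t\ge0).
\end{aligned} \tag{6}
$$

Define an order-preserving map $p\mapsto p'$ on $[-\infty,\infty]^{\mathcal V^\circ}$ by

$$
\sum_{e\in\mathcal E_v^+}\psi_e(p'_v)=\min\Big\{u_v+\sum_{e\in\mathcal E_v^-}\psi_e(p_{\sigma(e)}),\ \tilde c(\mathcal E_v^+)\Big\}.
$$

It has a fixed point $p$ by Tarski's theorem. Every $p_v$ exceeds $-\infty$, because every node is reachable from a node with positive external inflow. The vector $z_e=\psi_e(p_{\sigma(e)})$ satisfies $\operatorname{div}z(v)\le u_v$, with equality if $p_v<\infty$.

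For (i), combine $\operatorname{div}z(U)\le u(U)=\operatorname{div}f^*(U)$ with (6).

For (ii), take the densities that solve (5) at the levels $p_{\sigma(e)}$. They give $G_e^v=z_e/z(\mathcal E_v^+)$ and $\lambda_v=z(\mathcal E_v^+)$. They thus form a positive equilibrium, and Lemma 1 applies.

For (iii), we have $0<\tilde c(\mathcal E_W^+)=z(\mathcal E_W^+)\le z(\mathcal E_W^-)$. Every link entering $W$ has $z_e<\tilde c_e$. ∎

We will often use (i) in the following form. Choose any $t_v\in[0,T]$, and put $y_e=x_e(t_{\sigma(e)})$ and $U=\{v\in\mathcal V^\circ:p_v\ge t_v\}$. Then $y\le\hat x$ on $\mathcal E_U^+$ and $y\ge\hat x$ on $\mathcal E_U^-$, so

$$
\operatorname{div}y(U)\le\delta(\mathcal E_U^+)+\varepsilon . \tag{7}
$$

## Appendix C. Proof of Theorem 2

We first embed an acyclic network into the residual capacities.

**Lemma 3 (Acyclic embedding).** *Let $0<\theta<K/(1+30\ln m)$. There are an ordering $v_1,\dots,v_n$ of $\mathcal V^\circ$ and flows $F_i\ge0$ with $\sum_iF_i\le r$, such that $F_i$ carries $\theta$ units from $v_i$ to the set $\{n,v_1,\dots,v_{i-1}\}$.*

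*Proof.* Order the strongly connected components so that links between them point to earlier ones. Treat each component $Z$ separately, merging all nodes outside it into $n$. By the strict inequality, we may take all data to be rational.

Call a weighted digraph on $Z\cup\{n\}$ *$k$-rooted* if every nonempty subset of $Z$ has leaving weight at least $k$. We use two theorems on directed multigraphs, applied after clearing denominators.

- *Edmonds* [11]: a $k$-rooted multigraph contains $k$ arc-disjoint spanning arborescences directed toward $n$. We may therefore reduce the weights until every node of $Z$ has out-weight exactly $k$, while staying $k$-rooted.
- *Mader* [12]: suppose that $v$ has equal in- and out-degree, and that each node other than $v$ has $k$ arc-disjoint paths to each other such node. Then the arcs at $v$ can be paired, and each pair $(a,v),(v,b)$ replaced by $(a,b)$, so that the remaining multigraph is $k$-arc-connected.

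The *surplus* of a node is its out-weight minus its in-weight. A node $v$ of surplus at least $\theta$ can be *eliminated* as follows. Add auxiliary arcs of weight $k$ from $n$ to every other node of $Z$. Add one from $n$ to $v$ whose weight is the surplus. Apply Mader's theorem, and delete all loops and all arcs leaving $n$.

The result is $k$-rooted on $Z\setminus\{v\}$, and no surplus has decreased. The outgoing arcs of $v$ that were paired with the auxiliary arc are left unused. They supply a flow of $\theta$ units from $v$ to the remaining nodes. Each current arc represents a walk in the original network, and no capacity is assigned twice. Listing the nodes in reverse order of elimination therefore proves the lemma, provided all nodes can be eliminated.

Start with $k=K$ and repeat the following. Reduce all out-weights to $k$. If some node has surplus at least $\theta$, eliminate it. Otherwise perform a *halving step*, as follows.

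All in-weights exceed $k-\theta$, and their average is at most $k$. So the set $Y$ of nodes with in-weight less than $k+\theta$ has at least $|Z|/2$ elements. Choose a uniformly random subset $X_0\subseteq Y$. Let $X$ consist of the nodes of $X_0$ that receive at least half of their in-weight from outside $X_0$. By complementation within $Y\setminus\{v\}$, each $v\in Y$ lies in $X$ with probability at least $1/4$. Fix a choice with $|X|\ge|Z|/8$.

Multiply the weights of the arcs from outside $X_0$ into $X$ by $1-4\theta/k$. The digraph is now $(k-4\theta)$-rooted. Each node of $X$ still has out-weight $k$, and has in-weight at most

$$
(k+\theta)(1-2\theta/k)\le k-\theta .
$$

Replace $k$ by $k-4\theta$, and eliminate the nodes of $X$ one after another.

While $k\ge\theta$, a halving step can occur only if $|Z|\ge2$. Each one multiplies $|Z|$ by at most $7/8$, so there are at most $7.5\ln m$ of them. Hence $k\ge K-30\theta\ln m\ge\theta$ throughout, and every step is legitimate. ∎

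**Proof of Theorem 2.** Let the schedule add $F_i$ linearly during $[i-1,i]$. Apply Lemma 2 to a perturbation with $\delta(\mathcal E)+\varepsilon<\theta$. We claim that $p_{v_i}<i$ for all $i$.

Otherwise, take the least $i$ for which this fails. The set $U=\{p\ge i\}$ contains $v_i$ and none of $v_1,\dots,v_{i-1}$. Thus $\operatorname{div}F_i(U)=\theta$, and $\operatorname{div}F_j(U)=0$ for $j<i$. This contradicts (7) with $t_v\equiv i$.

All levels are therefore finite, and Lemma 2(ii) gives $\gamma_1\ge\theta-\varepsilon$. Since $\theta$ and $\varepsilon$ were arbitrary, the lower bound follows. The upper bound is Theorem 1. ∎

## Appendix D. Proof of Theorem 3

Regard the roads as undirected edges on $\mathcal V$. The weight $s$ of a road is the smallest residual capacity of its links. Every cut has weight at least $\beta K$. After changing the unit of flow, we may assume that $\beta K=\kappa:=10^9$, and we must show that $\Gamma\ge1$. In this appendix a flow may use a road in either direction, and $|F|$ is the vector of the amounts it places on the roads.

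The plan is to show that a high level at any node would force high levels on a growing set, which eventually includes the destination. We organize this growth through a hierarchy of expanders. The main task is to keep the capacity used on a road from accumulating with the depth of the hierarchy.

### A. Programs

A *program* is a finite sequence of steps. A *run* of an $N$-step program is a sequence $A_0\subseteq\dots\subseteq A_N\subseteq\mathcal V$ that satisfies one constraint for each step $j$. There are two kinds of step.

- A *crossing* is a vector $w\ge0$ on the roads. Its cost is $w$. Its constraint is that the roads between $A_{j-1}$ and $\mathcal V\setminus A_j$ have total $w$-weight less than $1$.
- A *transfer* is a family of flows $F_i$ confined to pairwise disjoint node sets. Its cost is $\sum_i|F_i|$. Its constraint is $\sum_i[\operatorname{div}F_i(A_j)]_+<1$.

The cost of a program is the sum of the costs of its steps. A node is *reached* once it belongs to the current set. A program *leads from $S$ to $S'$* if $A_N$ meets $S'$ in every run in which $A_0$ meets $S$.

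**Lemma 4 (Programs give policies).** *If a program of cost at most $s$ leads from $\mathcal V$ to $n$, then $\Gamma\ge1$.*

*Proof.* Adjoin fictitious reverse links leaving $n$. They only decrease the left sides of Lemma 2(i) and (7), so both remain valid.

Give step $j$ the interval $[N-j,N-j+1]$ of the schedule. For a crossing, add $w$ linearly in both directions. For a transfer, add its flows during the first half of the interval and their reversals during the second half. Then $x_e=x_{\bar e}$ at integer times, and $x_e(N)\le r_e$.

Let $\delta(\mathcal E)+\varepsilon<1$, and take the levels from Lemma 2. Put $A_0=\{p\ge N\}$. Put $A_j=\{p\ge N-j\}$ for a crossing and $A_j=\{p\ge N-j+\frac12\}$ for a transfer. We check that this is a run.

For a crossing, apply Lemma 2(i) to $U=\{p\ge N-j+1\}$, which contains $A_{j-1}$. Each road leaving $U$ contributes a nonnegative amount to $\operatorname{div}\hat x(U)$. It contributes at least its $w$-weight if its other end lies outside $A_j$.

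For a transfer, apply (7) with $t_v=N-j+\frac12$ on the node sets of those $F_i$ with $\operatorname{div}F_i(A_j)>0$, and $t_v=N-j+1$ elsewhere. Then $y$ is the sum of those flows and a symmetric vector. On their node sets $U$ agrees with $A_j$, which gives the constraint.

This run never reaches $n$, so $A_0$ is empty. Lemma 2(ii) completes the proof. ∎

### B. A hierarchy of expanders

Write $\|\cdot\|$ for the $\ell_{3/2}$ norm, and put $D=\kappa/4$.

**Lemma 5 (Hierarchy).** *There is a laminar family of subsets of $\mathcal V$, called clusters, that includes $\mathcal V$ and all singletons and has the following property. For a nonsingleton cluster $P$, let $H_P$ be the graph whose vertices are the children of $P$ and whose edges are the roads between different children. Its weighted degrees satisfy $d_a\ge D$, and each of its cuts satisfies*

$$
s(X,X^c)\ge\tfrac1{12}\min\{\|d_X\|,\|d_{X^c}\|\}. \tag{8}
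$$

*In particular, every cut of $H_P$ has weight at least $\kappa/48$.*

*Proof.* Repeatedly contract an induced subgraph $H$ that maximizes $M=(\|d\|_1+\|d\|)/|H|$, where $d$ is its own degree vector. Contraction preserves the lower bound on cuts, so $M\ge\kappa$ and $|H|\ge2$.

Split $H$ into $X$ and $X^c$, with cut weight $w$. Deleting the cut lowers $\|d\|_1$ by $2w$. It lowers each of $\|d_X\|$ and $\|d_{X^c}\|$ by at most $w$. Maximality, applied to both parts, gives

$$
4w\ge\|d_X\|+\|d_{X^c}\|-\|d\| .
$$

For $0\le a\le b$ we have $(a^{3/2}+b^{3/2})^{2/3}\le b+\frac23a$, and (8) follows.

Deleting a vertex $a$ lowers $\|d\|_1+\|d\|$ by at most $4d_a$. By maximality it lowers this sum by at least $M$. Hence $d_a\ge\kappa/4$. ∎

**Lemma 6 (Routing in a cluster).** *Supplies and demands on a cluster $P$, each of total $\nu$, can be routed inside $P$ by an acyclic flow with $|F|\le48\nu s/\kappa$. Moreover, $P$ has a linear order in which every subcluster is an interval and the flow moves only forward.*

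*Proof.* Aggregate the supplies and demands over the children. By Lemma 5 and the max-flow min-cut theorem, they can be routed acyclically in $H_P$ within the stated bound. Order the children topologically.

Within each child, combine its own supplies and demands with the flow entering and leaving it. The entering flow is at most the supply of the other children, so the resulting total supply is at most $\nu$. Now apply induction inside each child. ∎

Such a flow decomposes into paths of total weight at most $\nu$. Each path visits every cluster in at most one contiguous stretch.

### C. One level of the hierarchy

The *burden* of a flow on a cluster is the $\ell_1$ norm of the divergence of its restriction to the roads inside that cluster. In the next lemma we prescribe only these divergences inside the clusters called blocks. The flows realizing them are chosen in Lemma 8. This choice does not affect the constraints on a run.

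**Lemma 7 (Expansion).** *Divide the children of a cluster $P$ into blocks and a nonempty family of open children. Suppose that each block $a$ has a hub $q_a\in a$ and an inner program leading from $a$ to $q_a$. Then some program leads from $P$ to the union of the open children, and it uses each inner program once. With $B=300$, its other steps:*

- *cost at most $(8B^2+96)s/\kappa$ on the roads of $H_P$;*
- *place a total burden of at most $110B^2+4$ on each block;*
- *use no roads outside $P$ or inside open children.*

*These other steps do not depend on the inner programs.*

*Proof.* Give child $a$ the mass $\omega_a=(d_a/D)^{3/2}$, and let $\Omega$ be the total mass. Say that $a$ has *class* $j$ if $4^j\le d_a/D<4^{j+1}$. Choose $I$ with $8^I>\Omega$, and put

$$
\epsilon_i=\frac{B}{D4^i},\qquad \epsilon_{ij}=2^{(i-j)/2}\epsilon_i .
$$

*Construction.* There are phases $i=0,\dots,I$. Phase $i$ first runs the inner programs of the blocks of class $i$. Then, for $t=0,\dots,B2^i$, it performs the following steps.

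1. *Gather.* This is one transfer, involving all blocks whose class $j$ satisfies $j\le i$ and $2^j\mid t$. In such a block $a$, each road $e$ of $H_P$ incident to $a$ gives a supply $\epsilon_{ij}s_e$ at its endpoint in $a$. These supplies are sent to $q_a$ inside $a$.
2. *Scatter.* This is the same transfer, reversed.
3. *Cross.* If $t<B2^i$, perform the crossing $\epsilon_is$ on the roads of $H_P$.

A final transfer sends $2\omega_a/\Omega$ from each hub $q_a$ to the open children. It is routed acyclically in $H_P$ with the open children merged, and it stops on entering one of them. It costs at most $96s/\kappa$ on $H_P$ and places a burden of at most $4$ on each block.

*Cost.* The crossings cost at most $\sum_iB2^i\epsilon_is\le8B^2s/\kappa$. In phase $i$, a block of class $j$ has at most $4B2^{i-j}$ gather and scatter flows. Each has value at most $\epsilon_{ij}d_a<4B\,2^{-3(i-j)/2}$. Their total burden is at most

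$$
32B^2\sum_{k\ge0}2^{-k/2}<110B^2 .
$$

*Correctness.* Suppose that a run starts with $A_0\cap P\ne\emptyset$ and never meets an open child. Call a block *lit* once its hub is reached. The constraint of the final transfer shows that the lit mass never exceeds $\Omega/2$. We prove the following by induction on $i$:

> After the inner programs of phase $i$, either the lit mass is at least $8^i$, or the run has met a block of class greater than $i$.

This is impossible for $i=I$, which will complete the proof.

The claim holds for $i=0$, because the run meets some block. Assume it for $i$. If a block of class greater than $i$ is met by the end of phase $i$, the claim for $i+1$ follows. Indeed, a block of class exactly $i+1$ is lit by its inner program and has mass at least $8^{i+1}$.

So suppose that no such block is met, and that the lit mass stays below $8^{i+1}$ during phase $i$. Let $X_t$ be the family of blocks that are lit after the gather at time $t$. Its mass lies between $8^i$ and $\Omega/2$. By (8),

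$$
\sum_{t=0}^{B2^i-1}s(X_t,X_t^c)\ge B2^i\,\frac{D4^i}{12}=25D8^i . \tag{9}
$$

Consider a road counted at time $t$, from $v\in a\in X_t$ to $v'\in b\notin X_t$. Let $t^-\le t$ be the last time at which $a$ scatters. If $v'$ is reached after the crossing at time $t$, then $b$ is a block of class at most $i$. In that case let $t^+>t$ be the next time at which $b$ gathers. At least one of the following holds.

1. The block $a$ is not in $X_{t^-}$.
2. The block $a$ is in $X_{t^-}$, but $v$ is not reached after the scatter at $t^-$.
3. The node $v$ is reached after that scatter, but $v'$ is not reached after the crossing at $t$.
4. The node $v'$ is reached after that crossing, but $b\notin X_{t^+}$.
5. The node $v'$ is reached after that crossing, and $b\in X_{t^+}$.

In cases 1 and 5, a block of class $j$ is counted for at most $2^j$ values of $t$, and it is lit by the end of the phase. Since $2^jd_a\le D\omega_a$, each of these cases contributes less than $8D8^i$ to (9).

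By the crossing constraints, case 3 contributes less than $B2^i/\epsilon_i=D8^i$.

For cases 2 and 4, fix the class $j$. There are $B2^{i-j}$ relevant transfers. By its constraint, each accounts for roads of total weight less than $1/\epsilon_{ij}$, and these are counted for at most $2^j$ values of $t$. Each of the two cases thus contributes at most

$$
\sum_{j\le i}\frac{B2^i}{\epsilon_{ij}}<3.5\,D8^i .
$$

The total is less than $24D8^i$, contradicting (9). The claim for $i+1$ follows. ∎

### D. Combining the levels

A cluster must carry traffic for its ancestors in addition to running its own program. The next lemma keeps this burden below $\tau=10^7$ at every depth. The key is that the subclusters carrying much of that traffic are ordered along it, so they can all be handled by one chain of transfers.

**Lemma 8 (Induction).** *Let $P$ be a cluster, $q\in P$, and $\pi\ge0$ a supply on $P$ of total at most $\tau$. Inside $P$ there are a flow $F$ carrying $\pi$ to $q$ and a program leading from $P$ to $q$, such that $|F|$ plus the cost of the program is at most $s$.*

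*Proof.* We use induction on $|P|$; singletons are trivial. Route $\pi$ to $q$ by Lemma 6, and decompose the resulting flow $F$ into weighted paths.

Call a cluster in $P$ *heavy* if the paths meeting it have total weight at least $1$. If any cluster is heavy, so is $\{q\}$. Let $\mathcal Q$ be the family of minimal heavy clusters other than $\{q\}$. Its members are disjoint and do not contain $q$.

Mark $q$, and mark one node $q_Q$ in each $Q\in\mathcal Q$. Call a cluster in $P$ *open* if it contains a marked node. Call it a *block* if it is a non-open child of an open cluster. Every heavy cluster is open, so no block is heavy. Choose a hub in each block.

*The chain.* For each $Q\in\mathcal Q$, select paths of total weight exactly $1$ that meet $Q$, splitting paths into parallel copies as needed. By Lemma 6, let $R_Q$ carry these weights inside $Q$, from the first nodes of the selected paths in $Q$ to $q_Q$.

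Define a unit flow $F_Q$ from $q_Q$ as follows. It first traverses $R_Q$ backward. It then follows each selected path until that path enters another $Q'\in\mathcal Q$ that selected it. From there it follows the corresponding part of $R_{Q'}$ to $q_{Q'}$. If there is no such $Q'$, it follows the path to $q$.

Thus $F_Q$ ends at $q$ and at marked nodes of clusters that come later in the order of Lemma 6. Together, the flows $F_Q$ use each path of $F$ at most once and each $R_Q$ at most twice.

Perform the single-flow transfers $F_Q$ in that order. If $q_Q$ has been reached, the constraint for $F_Q$ forces one of its sinks to be reached. This chain therefore leads from the marked nodes to $q$.

*The program.* Run the program of Lemma 7 for each nonsingleton open cluster, parents before children. This leads from $P$ to the marked nodes. Then run the chain.

*Roads outside blocks.* Each such road belongs to $H_{P'}$ for exactly one open cluster $P'$. The flow $F$ costs at most $48\tau s/\kappa$ on it, and the chain costs at most $48(\tau+2)s/\kappa$. With Lemma 7, the total is at most

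$$
(96\tau+8B^2+192)\,s/\kappa<s .
$$

*Roads inside blocks.* Fix a block $L$. The paths of $F$ that meet $L$ have total weight less than $1$, and each meets it in one stretch. So $F$ places a burden of at most $2$ on $L$.

A block that meets $Q\in\mathcal Q$ is contained in $Q$, so the chain does not cut these stretches. The chain places a burden of at most $2$ through the paths of $F$, and at most $4$ through the flows $R_Q$. Adding the burden from Lemma 7 for the parent of $L$, the total is at most $110B^2+12\le\tau$.

Let $b_1,b_2,\dots$ be the divergences that these flows require on the roads inside $L$. Apply the induction hypothesis to $L$, its hub, and the supply $\sum_k|b_k|$. This provides the inner program of $L$ and a flow $F_L$ to its hub.

Decompose $F_L$ into paths, discarding cycles, and share them among the supplies $|b_k|$. Realize each $b_k$ by sending its positive part to the hub and drawing its negative part from the hub along the reversed paths. These flows cost at most $|F_L|$ in total. Together with the inner program, they cost at most $s$ inside $L$. ∎

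**Proof of Theorem 3.** Apply Lemma 8 with $P=\mathcal V$, $q=n$ and $\pi=0$, and then Lemma 4. In the original units, $\Gamma\ge10^{-9}\beta K$. The upper bound is Theorem 1. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** By the max-flow min-cut theorem, there is a flow $0\le F\le r$ of value $K_0(f^*)$ from $0$ to $n$. Apply Lemma 2 to the schedule $x(t)=tF$ on $[0,1]$.

If $U=\{p\ge1\}$ contained $0$, then (7) would give $K_0(f^*)\le\delta(\mathcal E_U^+)+\varepsilon$, contrary to the hypothesis. Hence $0\notin W$ and $u(W)=0$. Summing the balance inequalities over $W$ gives $\tilde c(\mathcal E_W^-)\le\tilde c(\mathcal E_W^+)$. By Lemma 2(iii), $W$ is empty, and Lemma 2(ii) applies. ∎

**Proof of Corollary 1.** Let $F\le c$ be a maximum flow, of value $C$. The flow $g=(\lambda_0/C)F$ leaves residual capacities of at least $(1-\lambda_0/C)c_e$. So $K_0(g)\ge C-\lambda_0$.

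Mixing $g$ with a small multiple of any element of $\mathcal F^*$ gives $f^*\in\mathcal F^*$ with $K_0(f^*)\ge C-\lambda_0-\varepsilon/2$. Symmetric perturbations are balanced. Moreover, $\mathcal E_U^+$ contains at most one link of each road, so $\delta(\mathcal E_U^+)$ is at most the road magnitude. Theorem 4, with $\varepsilon/2$ in place of $\varepsilon$, proves the first assertion.

For the second, multiply the flow functions on all roads of a minimum cut by a factor $\phi<\lambda_0/C$. This perturbation is symmetric, and its road magnitude $(1-\phi)C$ can be made arbitrarily close to $C-\lambda_0$. By conservation of mass, the long-run average flow into $n$ is at most $\phi C<\lambda_0$ under any routing policy. ∎
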